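# On the Batch Complexity of Preference-Based Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of interaction are needed to learn from preferences with a general class of utilities. Suppose that the utility differences have eluder dimension $d$ and that duels follow the Bradley–Terry model. When rewards are observed, one batch of polynomial size identifies a near-optimal arm. With preferences, we show that $\Theta(\log d)$ batches are necessary and sufficient for a budget polynomial in $d$ and in the reward range. With a smaller number $M\ge2$ of batches and a range of order $d$, the worst-case budget is $\exp(d^{\Theta(1/M)}\log d)$.

The upper bound is attained by **STEP** (STaircase Elimination by Probing), which uses only majority votes and needs no link function. It leads to regret $\widetilde O(\sqrt{dT\log\mathcal N_T})$ plus a polynomial term, where $\mathcal N_T$ is a covering number. The curvature constant $\kappa$ appears in neither term. For all horizons beyond a fixed polynomial in $d$, we prove that the batch complexity of $\sqrt T$ regret is $\Theta(\log\log T+\log d/\log\log_dT)$. At polynomial horizons this is exponentially larger than with rewards.

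## 1 Introduction

In a preference-based, or dueling, bandit, the learner presents two arms and is told which one was preferred. The model is used in ranking, recommendation and the fine-tuning of language models. In these applications feedback arrives in batches: a list of comparisons is sent to users or annotators, and the model is refitted once the answers are back. Each cycle is slow, so the number of batches matters as well as the number of labels.

Adaptivity has a special role under preference feedback. A duel between arms of very different quality almost always ends the same way and says little about the size of the gap. Informative duels therefore cannot be selected until something is known about the utility.

Ben Yahmed, Abeille and Calauzènes (2026) show, for general classes, that this effect is absent from the leading term of the regret. They conclude that preferences are statistically as efficient as rewards. Their learner, however, adapts after every duel and still pays an additive term exponential in the reward range. We ask how many batches it takes to avoid that exponential cost. The answer is logarithmic in the dimension of the class.

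## 2 Setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(u)=1/(1+e^{-u})$. The derivative satisfies $\dot\sigma\le1/4$ everywhere and $\dot\sigma>1/6$ on $[-1,1]$. The letters $c,C$ denote positive universal constants that may change between statements.

**Problem formulation.** The learner knows an arbitrary arm set $\mathcal X$ and a class $\mathcal F$ of utilities on it.

**Assumption 1 (Realizability and boundedness).** Every $f\in\mathcal F$ takes values in $[-S,S]$, where $S\ge1$. The true utility $f^\star$ belongs to $\mathcal F$ and attains its maximum at some $x^\star$.

For $z=(x,x')$, put $\Delta_f(z)=f(x)-f(x')$. Let $\mathcal N_T$ be the $1/T$-covering number of $\mathcal F$ in the uniform norm.

**Definition 1 (Eluder dimension; Russo and Van Roy, 2013).** Pairs $z_1,\dots,z_m\in\mathcal X^2$ form a *$w$-eluder sequence* if for each $i$ there are $f,g\in\mathcal F$ with
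$$\sum_{l<i}(\Delta_f-\Delta_g)^2(z_l)\le w^2<(\Delta_f-\Delta_g)^2(z_i).$$
We denote by $\dim(w)$ the largest length of a $w'$-eluder sequence with $w'\ge w$.

This quantity concerns utility differences before any link is applied, so it carries no hidden curvature factor.

**Observation model.** In a duel $(x,x')$, the first arm wins with probability $p(x,x')=1-p(x',x)$, independently of the past. The Bradley–Terry (BT) model is $p=\sigma\circ\Delta_{f^\star}$. Its curvature constant $\kappa=\sup_z1/\dot\sigma(\Delta_{f^\star}(z))$ can be of order $e^{2S}$. Our identification guarantee needs only the following weaker condition.

**Assumption 2 (Margin).** For a known $\mu\in(0,1/2]$, we have $p(z)\ge\frac12+\mu\min\{\Delta_{f^\star}(z),1\}$ whenever $\Delta_{f^\star}(z)\ge0$.

Apart from this, $p$ is unknown and arbitrary. The BT model satisfies the condition with $\mu=1/5$. It also covers the Thurstone model and noiseless comparisons.

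**Performance measure.** An *$M$-batch learner* submits at most $M$ lists of duels. Each list, including its length, may depend on private randomness and on the outcomes of earlier lists. Its *budget* is the maximal total number of duels.

An arm is *$\varepsilon$-optimal* if $f^\star(x)\ge f^\star(x^\star)-\varepsilon$. We study the identification of such an arm, and the regret
$$\mathcal R_T=\sum_{t=1}^T\Big(f^\star(x^\star)-\frac{f^\star(x_t)+f^\star(x_t')}2\Big).$$
The benchmark is the following standard fact, proved in Appendix A.

**Proposition 1 (Rewards need one batch).** Suppose that $\dim(\varepsilon)\le d$ and that pulling $x$ reveals $f^\star(x)$ plus independent 1-subgaussian noise. Then one batch of $O(d^2\varepsilon^{-2}\log(2d/\delta))$ pulls finds a $2\varepsilon$-optimal arm with probability at least $1-\delta$.

## 3 Related Work and Contributions

**Dueling bandits and the curvature constant.** Early guarantees for linear utilities have $\kappa$ in the leading term (Saha, 2021; Li et al., 2024). For logistic bandits, Faury et al. (2020) and Abeille et al. (2021) moved it to an additive term.

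Sekhari et al. (2023) used the eluder dimension for preference feedback, and Bakhtiari et al. (2026) proposed a localized version of that dimension. The works closest to ours are Ben Yahmed et al. (2026) and Zhang et al. (2026). Both treat general classes, update after every duel, and keep an additive term exponential in $S$. Chen et al. (2025) avoid exponential dependence in online alignment, also with a fully sequential method.

**Batched bandits.** With rewards and finitely many arms, $\Theta(\log\log T)$ batches are necessary and sufficient for $\sqrt T$ regret (Perchet et al., 2016; Gao et al., 2019). Pacchiano et al. (2023) give non-adaptive designs under bounded eluder dimension. Agarwal et al. (2022) study batched duels among unstructured arms.

Batched methods also exist for generalized linear rewards (Sawarni et al., 2024), kernelized preferences (Kayal et al., 2025) and linear preferences (Deb et al., 2026). The first two remove $\kappa$ from the leading term at large horizons. We concentrate on horizons too short to pay for $\kappa$ even once.

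**Comparisons in rounds.** Parallel selection among $n$ unstructured items goes back to Valiant (1975), and requires a budget of order at least $n$. Our budgets can be exponentially smaller than the number of arms.

Kane et al. (2017) infer many unqueried labels from a sorted random sample. Our Lemma 1 adapts their leave-one-out argument and their use of consecutive differences. Iterating that argument alone removes a polynomial factor of the candidates per batch, which can take a number of batches polynomial in $d$.

Our lower bound reveals one layer of a secret per batch, as in Nemirovski (1994) and Balkanski and Singer (2018). The new difficulty is to do this with a small eluder dimension.

**Main contributions.**

1. **An algorithm with logarithmically many batches (Theorem 1).** STEP finds a near-optimal arm in $O(\log d)$ batches with a polynomial budget, for every class and every comparison model satisfying Assumption 2.
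2. **A matching lower bound (Theorem 2).** Some classes require $\Omega(\log d)$ batches of BT duels, although one batch of rewards suffices.
3. **Regret without $\kappa$ (Theorem 3).** The additive term becomes polynomial in $S$, with only $O(\log d+\log\log T)$ batches.
4. **The full trade-off (Theorem 4).** We determine the worst-case budget for each number of batches, up to constants in the exponents. We also determine the batch complexity of regret minimization up to a constant factor.

## 4 Learning Process

Fix $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and an integer $j\ge1$, which controls the batch size. Let $d\ge1$ be an integer such that
$$\dim\big(\varepsilon/(144\sqrt d)\big)\le d.\tag{1}$$
We use the scales
$$a=\frac{\varepsilon}{288d},\qquad\alpha=\frac a{4(d+1)},\qquad\eta=3a\sqrt d,\qquad\zeta=12\eta\sqrt d=\frac\varepsilon8,$$
and the parameters
$$K=\Big\lceil\frac{7(d+1)S}a\Big\rceil,\qquad\gamma=\frac1{2(2K)^j},\qquad R=\Big\lceil\frac{\log(d+2)}{\log(j+1)}\Big\rceil,\qquad\tau=jR.$$
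Two repetition counts, $\ell$ and an odd integer $n_0$, are specified in Appendix B.

A *match* between two arms consists of $n_0$ duels. The arm that wins the majority *defeats* the other. At any time, the confidence set is
$$V=\{f\in\mathcal F:\ \Delta_f(y,y')\ge-\alpha\text{ whenever }y\text{ has defeated }y'\}.$$

For $U\subseteq\mathcal F$, define
$$\rho_U(x,x')=\sup_{f\in U}|\Delta_f(x,x')|,\qquad\rho_\emptyset=0.$$
This is a pseudometric on the arms, and it decreases as $U$ shrinks. Two arms that are close in $\rho_V$ are nearly tied under every plausible utility. A set is *$r$-separated* if its distinct elements are at distance greater than $r$.

To *probe* a finite set $A\subseteq\mathcal X$, draw $m=2K/\gamma$ arms independently and uniformly from $A$, and play a match between every two draws. Do this $\ell$ times independently, all within one batch. The cost of a probe does not depend on $|A|$.

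**Lemma 1 (Collapse).** After a probe of $A$, with probability at least $1-2^{-\ell}$, there are at most $K$ *centres* in $A$ such that all but at most $\gamma|A|$ arms of $A$ lie within $\rho_V$-distance $2\eta$ of a centre.

When this conclusion holds, we say that $A$ has *collapsed*.

## 5 Algorithm and Main Results

The algorithm chooses what to probe by looking ahead to the confidence sets it might face later.

**Definition 2 (Staircase).** For an integer $t\ge0$, let $s_t=2(2K)^t$. A *staircase of order $t$ in $V$* is a sequence $(A_1,U_1),\dots,(A_k,U_k)$, with $U_i\subseteq V$ and *blocks* $A_i\subseteq\mathcal X$ of size $s_t$, such that:

- $A_i$ is $\zeta$-separated for $\rho_{U_i}$;
- for every $l<i$, the block $A_l$ has $\rho_{U_i}$-diameter at most $4\eta$.

We denote by $E_t(V)$ the largest length of such a staircase.

Each $U_i$ is a possible future confidence set under which the earlier blocks are resolved and $A_i$ is not.

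> **STEP: STaircase Elimination by Probing**
>
> Start from $V=\mathcal F$, and update $V$ after every batch.
>
> 1. **Staircases ($R$ batches).** In each batch, choose a longest staircase in $V$ of each order $t\in[\tau]$. Probe all their blocks.
> 2. **Thinning ($R-1$ batches).** Let $A$ be a maximal $\zeta$-separated subset of $\mathcal X$ for $\rho_V$. In each batch, probe $A$ and replace it by its centres together with the arms they leave uncovered.
> 3. **Final (one batch).** Play a match between every two arms of $A$. Return an arm with the most match wins.
>
> Abort if the separated set in Stage 2 has at least $s_\tau$ elements, or if a probed set fails to collapse.

**Theoretical guarantees.**

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2 and condition (1), STEP uses at most
$$2\Big\lceil\frac{\log(d+2)}{\log(j+1)}\Big\rceil\ \text{batches}\qquad\text{and}\qquad\Big(\frac{2Sd}\varepsilon\Big)^{Cj}\frac{\log^2(2/\delta)}{\mu^2}\ \text{duels}.$$
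With probability at least $1-\delta$, it returns an $\varepsilon$-optimal arm. Under the BT model, on the same event, its data also yield a *shortlist* that contains every optimal arm and only $\varepsilon$-optimal arms.

For $j=1$, the budget is polynomial and there are $O(\log d)$ batches. Neither $|\mathcal X|$ nor a covering number appears. The theorem also holds with the locally sensitive eluder dimension of Ben Yahmed et al. (2026), maximized over centres (Remark 1).

**Theorem 2 (Lower bound).** Let $j,M\ge1$ be integers, and let $q\ge j^2(M+1)^2$ be prime. There is a finite class on a finite arm set with
$$S=2q^2,\qquad\log|\mathcal F|\le q,\qquad\sup_{w>0}\dim(w)\le2^{10}q^8(96j)^{4(M+1)},$$
in which every utility has a unique best arm and all gaps are at least $q$. Let $f^\star$ be uniform on $\mathcal F$. Under the BT model, an $M$-batch learner with budget $n\ge1$ plays or returns the best arm with probability at most $4nq^{-j}$.

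This obstruction does not require a large reward range. Taking $j=\lceil\log^2d\rceil$ and $q$ of order $\log^7d$ shows that polynomial budgets need $\Omega(\log d/\log\log d)$ batches even when $S$ is polylogarithmic in $d$.

**Theorem 3 (Regret).** Assume the BT model and Assumption 1. Let $T\ge4$, and let $d,j\ge1$ be integers with $\dim(1/T)\le d$. There is a learner with at most $2R+\lceil\log_2\log_2T\rceil+1$ batches such that
$$\mathbb E\,\mathcal R_T\le C\sqrt{dT\log(T\mathcal N_T)}\,\log\log T+(2Sd)^{Cj}\log^2T.$$

To combine these results, let $\mathfrak C(d,T)$ be the family of BT problems with $S\le d$, $\dim(1/T)\le d$ and $\log\mathcal N_T\le d\log T$. Define two worst-case quantities, with guarantees required for every $f^\star$:

- $n^\star(d,M)$ is the least budget with which every problem in $\mathfrak C(d,d)$ admits an $M$-batch learner that finds a 1-optimal arm with probability at least $2/3$.
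- $M^\star(d,T)$ is the least number of batches with which every problem in $\mathfrak C(d,T)$ admits expected regret at most $d\sqrt T\log T$.

**Theorem 4 (Batch complexity).** For all sufficiently large $d$:

(i) For every $M\ge2$,
$$c\,d^{c/M}-1\ \le\ \log_dn^\star(d,M)\ \le\ C\,d^{C/M}.$$
In particular, $n^\star(d,M)$ is polynomial in $d$ if and only if $M=\Omega(\log d)$.

(ii) For every $T\ge d^C$,
$$M^\star(d,T)=\Theta\Big(\log\log T+\frac{\log d}{\log\log_dT}\Big).$$

With rewards, the same classes need one batch in (i) and $O(\log\log T)$ batches in (ii), by Proposition 1 and Remark 2. For $T$ polynomial in $d$, regret minimization thus takes $O(\log\log d)$ batches with rewards and $\Theta(\log d)$ with preferences.

**Idea of proof.** Stage 2 alone is too slow, because there may be exponentially many candidates. The purpose of Stage 1 is to reduce their number to $s_\tau$. Its analysis rests on the following inequality.

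**Lemma 2 (One batch takes a finite difference).** We have $d+1\ge E_0(V)\ge E_1(V)\ge\cdots$. If a batch of Stage 1 changes $V$ to $V'$ and all probed blocks collapse, then
$$E_{t-1}(V')\le E_{t-1}(V)-E_t(V)\qquad\text{for all }t\in[\tau].$$

After $R$ batches, summation by parts gives $E_\tau\le(d+1)/\binom{\tau+R}R<1$. Hence no $\zeta$-separated set of size $s_\tau$ remains.

For the lower bound, the best arm is a hidden leaf of a tree of depth $M+1$. Arms occupy widely spaced utility levels. The exact heights of the levels encode the leaf, so rewards reveal it at once. Duels essentially reveal only which level is higher, and this exposes at most one more edge of the hidden path per batch. A random assignment of arms to levels keeps the eluder dimension at $q^{O(1)}(Cj)^{O(M)}$, although the tree has $q^{j(M+1)}$ leaves.

## 6 Instantiation to Familiar Utility Classes

**Linear utility.** Let $\mathcal X$ be any compact subset of the unit ball of $\mathbb R^D$, and let $f_\theta(x)=\langle\theta,x\rangle$ with $\|\theta\|\le S$. Differences are linear in $x-x'$. Hence $\dim(1/T)$ and $\log\mathcal N_T$ are both $O(D\log(ST))$ (Russo and Van Roy, 2013). Theorem 3 with $j=1$ gives the following.

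**Corollary 1.** With $O(\log D+\log\log(ST))$ batches, one can achieve
$$\mathbb E\,\mathcal R_T=\widetilde O(D\sqrt T)+\mathrm{poly}(D,S,\log T).$$

For comparison, the fully sequential bound of Ben Yahmed et al. (2026) is $\widetilde O(D\sqrt T+\kappa D^3)$.

**Kernelized utility.** Suppose that $\dim(1/T)$ and $\log\mathcal N_T$ are polylogarithmic in $ST$, as for the squared exponential kernel on a cube of fixed dimension. Then $O(\log\log(ST))$ batches give regret $\widetilde O(\sqrt T)+\mathrm{poly}(S,\log T)$.

**Prompt-dependent utility.** In alignment, the utility $f(\omega,x)$ depends on a random prompt $\omega$ and on a response $x$ from a finite set. The learner can draw prompts and request BT duels between responses to any drawn prompt.

**Corollary 2.** Let $\mathcal F$ be finite, and suppose that Assumption 1 and condition (1) hold for each prompt separately. Then $O(\log(2d))$ batches and $\mathrm{poly}(S,d,1/\varepsilon,\log(|\mathcal F|/\delta))$ duels find, with probability at least $1-\delta$, a policy whose average suboptimality is at most $2\varepsilon$.

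*Proof.* Draw $k=\lceil(2S/\varepsilon)\log(2|\mathcal F|/\delta)\rceil$ prompts. Run STEP on all of them in parallel, with $j=1$ and failure probability $\delta/(2k)$. Return the greedy policy of any $f$ whose greedy response is shortlisted on every drawn prompt.

When all runs succeed, $f^\star$ qualifies, and the returned policy is $\varepsilon$-optimal on the sample. A fixed policy that fails to be $\varepsilon$-optimal on a fraction greater than $\varepsilon/(2S)$ of prompts has this property with probability at most $\delta/(2|\mathcal F|)$. A union bound and the bound $2S$ on gaps finish the proof. ∎

Theorem 2 applies to a single prompt, so this number of batches is also optimal in the worst case.

## Conclusion and Future Work

For classes of bounded eluder dimension, preferences match the regret guarantees of rewards up to logarithmic factors and an additive polynomial term. With polynomial budgets, this takes $\Theta(\log d)$ batches.

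The constants in the exponents of Theorem 4(i) do not match, and we have not optimized the degree of the additive term. The lower bound is a worst case over classes, so particular classes may need fewer batches. Finally, finding longest staircases may be computationally hard, and an oracle-efficient version of STEP remains open.

## References

- M. Abeille, L. Faury, C. Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
- A. Agarwal, R. Ghuge, V. Nagarajan (2022). Batched dueling bandits. arXiv:2202.10660.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári (2026). Eluder dimension: localise it! arXiv:2601.09825.
- E. Balkanski, Y. Singer (2018). The adaptive complexity of maximizing a submodular function. *STOC*.
- A. Ben Yahmed, M. Abeille, C. Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- M. Chen, Y. Chen, W. Sun, X. Zhang (2025). Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. arXiv:2502.00666.
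- R. Deb, A. Saha, U. Ghai, K. Singh, A. Banerjee (2026). Replicable dueling bandits. arXiv:2610.20908.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- Z. Gao, Y. Han, Z. Ren, Z. Zhou (2019). Batched multi-armed bandits problem. arXiv:1904.01763.
- D. Kane, S. Lovett, S. Moran, J. Zhang (2017). Active classification with comparison queries. *FOCS*.
- A. Kayal, S. Vakili, L. Toni, D. Shiu, A. Bernacchia (2025). Bayesian optimization from human feedback: near-optimal regret bounds. *ICML*.
- X. Li, H. Zhao, Q. Gu (2024). Feel-good Thompson sampling for contextual dueling bandits. *ICML*.
- A. Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.
- A. Pacchiano, J. Lee, E. Brunskill (2023). Experiment planning with function approximation. *NeurIPS*.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg (2016). Batched bandit problems. *Annals of Statistics*.
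- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- A. Saha (2021). Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*.
- A. Sawarni, N. Das, S. Barman, G. Sinha (2024). Generalized linear bandits with limited adaptivity. arXiv:2404.06831.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu (2023). Contextual bandits and imitation learning with preference-based active queries. *NeurIPS*.
- L. Valiant (1975). Parallelism in comparison problems. *SIAM Journal on Computing*.
- C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

# Appendices

## A Preliminaries

We use two classical facts about finite tournaments. Every tournament has a directed Hamiltonian path. A vertex with the most wins reaches every other vertex in at most two steps.

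### A.1 Proof of Proposition 1

Take an $\varepsilon$-eluder sequence that cannot be extended. It has at most $d$ pairs. By pulling both arms of each pair, estimate $\Delta_{f^\star}$ on all of them to accuracy $\varepsilon/(2\sqrt d)$, with probability at least $1-\delta$. This takes the stated number of pulls.

Choose $f\in\mathcal F$ that fits all the estimates to the same accuracy. The sum of $(\Delta_f-\Delta_{f^\star})^2$ over the sequence is at most $\varepsilon^2$. Since the sequence cannot be extended, $|\Delta_f-\Delta_{f^\star}|\le\varepsilon$ everywhere. An arm that maximizes $f$ to within $\varepsilon$ is therefore $2\varepsilon$-optimal. ∎

### A.2 Sequences of near-ties

**Lemma 3.** Assume (1), and let $b\in[a,1]$. Suppose that $z_1,\dots,z_k\in\mathcal X^2$ and $f_1,\dots,f_k\in\mathcal F$ satisfy
$$|\Delta_{f_i}(z_l)|\le b\quad(l<i),\qquad|\Delta_{f_i}(z_i)|>3b\sqrt d.$$
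Then $k\le d+1$.

*Proof.* Otherwise, put $g=f_{d+2}$. For every $i\le d+1$,
$$\sum_{l<i}(\Delta_{f_i}-\Delta_g)^2(z_l)\le4b^2d,\qquad|\Delta_{f_i}-\Delta_g|(z_i)>3b\sqrt d-b\ge2b\sqrt d.$$
This is a $2b\sqrt d$-eluder sequence of length $d+1$. Since $2b\sqrt d\ge\varepsilon/(144\sqrt d)$, it contradicts (1). ∎

**Remark 1.** Theorem 1 uses the dimension only through Lemma 3. In the proof above, $|\Delta_g(z_i)|\le1$. Also, the Bernoulli divergence between $\sigma(u)$ and $\sigma(v)$ is at most $(u-v)^2/8$. The cumulative excess log-loss is thus at most $b^2d/2$, while $\dot\sigma(\Delta_g(z_i))(\Delta_{f_i}-\Delta_g)^2(z_i)>2b^2d/3$. In the notation of Ben Yahmed et al. (2026), condition (1) may therefore be replaced by $\sup_{g\in\mathcal F}d_\sigma(\Delta\mathcal F,\Delta_g,a\sqrt d/2)\le d$.

**Lemma 4.** Let $y_0,\dots,y_L$ be arms, and put $z_i=(y_{i-1},y_i)$. Suppose that for each $i\in[L]$ some $f_i\in\mathcal F$ satisfies $|\Delta_{f_i}(z_i)|>\eta$ and $\Delta_{f_i}(z_l)\ge-\alpha$ for all $l<i$. Then $L+1\le K$.

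*Proof.* For $u\ge-\alpha$ we have $|u|\le u+2\alpha$. The differences telescope, so
$$\sum_{l<i}|\Delta_{f_i}(z_l)|\le2S+2L\alpha.$$
Say that $i$ conflicts with $l<i$ if $|\Delta_{f_i}(z_l)|>a$. Each index has at most $(2S+2L\alpha)/a$ earlier conflicts. Greedy colouring splits $[L]$ into at most $1+(2S+2L\alpha)/a$ classes without conflicts.

By Lemma 3 with $b=a$, each class has at most $d+1$ elements. Hence $L\le(d+1)(1+2S/a)+L/2$. As $S/a\ge1$, this gives $L+1\le7(d+1)S/a$. ∎

### A.3 Proof of Lemma 1

Consider one sample $Q$ of $m$ draws, together with the tournament given by its matches. Let $W(Q)$ be the set of $f\in\mathcal F$ with $\Delta_f(y,y')\ge-\alpha$ on every edge $y\to y'$. Call an arm *pinned by $Q$* if it lies within $\rho_{W(Q)}$-distance $\eta$ of a member of $Q$.

**Step 1: most arms are pinned.** For the analysis, take $m+1$ draws and play all matches among them. Call a draw *loose* if it is not pinned by the other $m$ draws and their sub-tournament.

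Arrange the loose draws along a Hamiltonian path $y_0\to\dots\to y_L$. For $i\ge1$, looseness provides a function $f_i$ with $|\Delta_{f_i}(y_{i-1},y_i)|>\eta$ that satisfies the constraint of every edge not involving this draw. In particular, it satisfies those of the earlier edges of the path. By Lemma 4, at most $K$ draws are loose.

The joint law of the draws and the tournament is invariant under relabelling. The last draw is therefore loose with probability at most $K/(m+1)<\gamma/2$. This probability equals the expected fraction of $A$ not pinned by $Q$. By Markov's inequality, that fraction is at most $\gamma$ with probability at least $1/2$.

**Step 2: few centres suffice.** Take as centres a maximal $\eta$-separated subset of $Q$ for $\rho_{W(Q)}$. Lemma 4, applied to a Hamiltonian path through this subset, shows that it has at most $K$ elements. By maximality, every pinned arm is within $2\eta$ of a centre.

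With probability at least $1-2^{-\ell}$, one of the $\ell$ independent samples succeeds in Step 1. The updated confidence set satisfies $V\subseteq W(Q)$, so $\rho_V\le\rho_{W(Q)}$. ∎

## B STEP Performance

### B.1 Proof of Lemma 2

Passing to subsets of the blocks shows that $E_t(V)$ is nonincreasing in $t$. In a staircase of order zero, each block is a pair $z_i$, and some $f_i\in U_i$ has $|\Delta_{f_i}(z_i)|>\zeta=3(4\eta)\sqrt d$. Lemma 3 with $b=4\eta$ gives $E_0(V)\le d+1$.

Now consider the probed staircase $(A_i,U_i)$ of order $t$, whose length is $E_t(V)$. At least half of each block is covered by $K$ balls of $\rho_{V'}$-radius $2\eta$. So each $A_i$ has a subset $A_i'$ of size $s_t/(2K)=s_{t-1}$ and $\rho_{V'}$-diameter at most $4\eta$.

The pairs $(A_i',U_i)$ form a staircase of order $t-1$ in $V$. Append to it a longest staircase of order $t-1$ in $V'$. Each appended function set is contained in $V'$, so every $A_i'$ has diameter at most $4\eta$ under it. The concatenation is thus a staircase of order $t-1$ in $V$, of length $E_t(V)+E_{t-1}(V')$. ∎

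### B.2 Proof of Theorem 1

**Step 1: budget and good event.** There are $2R$ batches. By Lemma 2, there are at most $P=R\tau(d+1)+R$ probes. Set $\ell=\lceil\log_2(2P/\delta)\rceil$.

If $|A|\le s_{jr}$ with $r\ge2$, one thinning step leaves at most
$$\gamma s_{jr}+K=(2K)^{j(r-1)}+K\le s_{j(r-1)}$$
arms. Unless STEP aborts, its final set therefore has at most $s_j$ arms. The total number of matches is at most $J=P\ell m^2+s_j^2$.

Let $n_0$ be the least odd integer that is at least $(\mu\alpha)^{-2}\log(4J/\delta)$. Then $Jn_0$ satisfies the stated budget.

Let $\mathcal{GE}$ be the event that all probed sets collapse and that, in every match, the empirical win rate is within less than $\mu\alpha$ of its mean. Lemma 1 and Hoeffding's inequality, applied conditionally on earlier batches, give $\mathbb P(\mathcal{GE})\ge1-\delta$. On this event, Assumption 2 prevents an arm from defeating one that is better by more than $\alpha$. Hence $f^\star\in V$ throughout. We work on $\mathcal{GE}$ from now on.

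**Step 2: the staircases disappear.** Let $V_r$ be the confidence set after $r$ batches. Put $e_{r,t}=E_t(V_r)$ for $0\le t\le\tau$, and put $e_{r,\tau+1}=0$. For $r<R$,
$$e_{r+1,t}\le e_{r,t}-e_{r,t+1}\qquad(0\le t\le\tau).$$
For $t<\tau$ this is Lemma 2, and for $t=\tau$ it follows from $V_{r+1}\subseteq V_r$.

For $r\ge1$, define $\Psi_r=\sum_{t=0}^\tau\binom{t+r-1}{r-1}e_{r,t}$. Telescoping gives $\Psi_1\le e_{0,0}\le d+1$. Summation by parts and Pascal's rule give
$$\Psi_{r+1}\le\sum_{t=0}^\tau\binom{t+r}r(e_{r,t}-e_{r,t+1})=\sum_{t=0}^\tau\Big[\binom{t+r}r-\binom{t+r-1}r\Big]e_{r,t}=\Psi_r.$$
Since $e_{R,t}\ge e_{R,\tau}$ for $t\le\tau$, we obtain
$$d+1\ge\Psi_R\ge\binom{\tau+R}Re_{R,\tau}\ge(j+1)^Re_{R,\tau}\ge(d+2)\,e_{R,\tau}.$$
The integer $e_{R,\tau}$ must be zero. A $\zeta$-separated set of size $s_\tau$, paired with $V_R$, would be a staircase of length one. So none exists, and STEP does not abort.

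**Step 3: the returned arm.** By maximality, every arm is within $\zeta$ of the initial set $A$ of Stage 2. Each thinning step adds at most $2\eta$ to this distance. Since $R\le\log_2(d+2)+1\le3\sqrt d$, every arm is within $2\zeta=\varepsilon/4$ of the final set $A$.

In particular, an optimal arm is within $\varepsilon/4$ of some $b^\star\in A$. As $f^\star\in V$, the arm $b^\star$ is $\varepsilon/4$-optimal. The returned arm reaches $b^\star$ in at most two steps of the final tournament. Its gap is therefore at most $\varepsilon/4+2\alpha\le\varepsilon$.

**Step 4: the shortlist.** Under the BT model, retain $b\in A$ if no opponent in the final batch has a win rate above $\sigma(3\varepsilon/8)$ against it. Shortlist all arms within $\rho_V$-distance $\varepsilon/4$ of a retained arm.

The win rates are accurate to $\mu\alpha\le\varepsilon/48$, and $\dot\sigma>1/6$ on $[-1,1]$. Hence every $\varepsilon/4$-optimal member of $A$ is retained, and every optimal arm is shortlisted. A retained arm $b$ satisfies $\Delta_{f^\star}(b^\star,b)\le\varepsilon/2$. Each shortlisted arm thus has gap at most $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$. ∎

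### B.3 Proof of Theorem 3

If $T<144\sqrt d$, the trivial bound $2ST$ suffices. Otherwise, run STEP with $\varepsilon=1$ and $\delta=1/T$. Its regret is at most $2S$ times its budget, which gives the second term. Throughout, the learner stops when the horizon is reached, and plays arbitrarily if a failure leaves a step undefined.

Suppose that STEP succeeds, and let $\mathcal X_1$ be its shortlist. The class
$$\mathcal F_1=\{f\in\mathcal F:\ |\Delta_f|\le1\text{ on }\mathcal X_1^2\}$$
contains $f^\star$. Fix a $2/T$-net $\mathcal G\subseteq\mathcal F_1$ of size at most $\mathcal N_T$. Put
$$\beta=72\big(3+\log(T^2\mathcal N_T)\big),\qquad u=\sqrt{d\beta/T},\qquad L=\lceil\log_2\log_2T\rceil.$$
If $u\ge1$, playing a shortlisted arm against itself costs at most $T\le\sqrt{d\beta T}$. Assume $u<1$, and set $w_r=u^{1-2^{-r}}$. Then $1/T\le w_r\le1$ and $w_r^2=uw_{r-1}$.

For $r=1,\dots,L$, we run one batch on a set $\mathcal X_r\subseteq\mathcal X_1$ that contains $x^\star$ and only $2w_{r-1}$-optimal arms.

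**Step 1: design.** Start from an empty list. Append a pair $z\in\mathcal X_r^2$ whenever some $f,g\in\mathcal F_1$ have $|\Delta_f-\Delta_g|(z)>w_r$, while the sum of $(\Delta_f-\Delta_g)^2$ over the current list is at most $\beta$. Stop when no such pair exists.

We bound the length by the argument of Russo and Van Roy (2013). Distribute the pairs, as they arrive, among $\lceil\beta/w_r^2\rceil$ sublists. For each new pair, the squared differences of its witnesses sum to at most $w_r^2$ on some sublist, and we place it there. Every sublist is then a $w_r$-eluder sequence. The list thus has at most $2d\beta/w_r^2$ pairs, and playing it costs at most
$$\frac{2d\beta}{w_r^2}\cdot2w_{r-1}=4\sqrt{d\beta T}.$$

**Step 2: estimation.** If the batch is completed, it has at most $T$ duels. Let $\hat f$ minimize over $g\in\mathcal G$ the squared error between $\sigma\circ\Delta_g$ and the outcomes of this batch. Let $\xi$ be the vector of centred outcomes. Let $h_g$ be the vector of values of $\sigma\circ\Delta_g-\sigma\circ\Delta_{f^\star}$ on the list.

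By Hoeffding's lemma and a union bound, with probability at least $1-T^{-2}$,
$$2\langle\xi,h_g\rangle\le\tfrac12\|h_g\|^2+\log(T^2\mathcal N_T)\qquad\text{for all }g\in\mathcal G.$$
Some $g\in\mathcal G$ has $\|h_g\|_\infty\le1/T$. Comparing $\hat f$ with it gives $\|h_{\hat f}\|^2-2\langle\xi,h_{\hat f}\rangle\le3$, and hence $\|h_{\hat f}\|^2\le\beta/36$.

Both $\Delta_{\hat f}$ and $\Delta_{f^\star}$ lie in $[-1,1]$ on the list, so their squared differences sum to at most $\beta$. The stopping rule of Step 1 now implies $|\Delta_{\hat f}-\Delta_{f^\star}|\le w_r$ on $\mathcal X_r^2$.

**Step 3: elimination.** The set
$$\mathcal X_{r+1}=\{x\in\mathcal X_r:\ \Delta_{\hat f}(y,x)\le w_r\text{ for all }y\in\mathcal X_r\}$$
therefore contains $x^\star$ and only $2w_r$-optimal arms.

We have $w_L\le2u$. A last batch that plays an arm of $\mathcal X_{L+1}$ against itself costs at most $4uT=4\sqrt{d\beta T}$. The total failure probability is at most $2/T$, which contributes at most $4S$. Summing the $L+1$ batch costs proves the theorem. ∎

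**Remark 2.** With rewards, pulling both arms of a pair gives an unbiased subgaussian observation of $\Delta_{f^\star}$. Step 2 then applies directly to $\Delta_g$ on all of $\mathcal F$, with $\beta=O(\log(T\mathcal N_T))$. One batch at accuracy $w_0=1$, of cost $O(Sd\beta)$, replaces STEP. So $O(\log\log T)$ batches suffice.

## C Proof of Theorem 2

### C.1 The class

Put $H=M+1$ and $k=jH$, so that $k\le\sqrt q$. Arms and utilities are both indexed by words of length $H$ over the alphabet $\mathbb F_q^j$. We identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. A word $\theta$ has $k$ field coordinates $\theta^{(1)},\dots,\theta^{(k)}$, which define
$$P_\theta(u)=\sum_{i=1}^k\theta^{(i)}u^i\bmod q.$$

For $x\ne\theta$, let $v(\theta,x)$ be the shortest prefix of $\theta$ that is not a prefix of $x$. We will choose a table of entries $\pi(v,x)\in\{0,\dots,q-1\}$. The *level* of $x\ne\theta$ under $\theta$ is $u=\pi(v(\theta,x),x)$, and its utility is
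$$f_\theta(x)=2qu+P_\theta(u).$$
The arm $\theta$ has level $q$ and utility $f_\theta(\theta)=2q^2$. We also put $v(\theta,\theta)=\theta$.

All utilities are integers in $[0,2q^2]$. Arms on the same level have equal utility, and a higher level is better by at least $q$. Moreover, $\log|\mathcal F|=k\log q\le q$.

### C.2 Each batch reveals at most one letter

Fix any table, and let $\theta$ be uniform. Consider an auxiliary run of the learner. In batch $r$, an arm that begins with $\theta_1\cdots\theta_r$ is assigned level zero, and every other arm keeps its true level. The higher level always wins, and equal levels are decided by a fair coin.

The answers in batch $r$ depend on $\theta$ only through $\theta_1,\dots,\theta_r$. Hence the list submitted in batch $r$ is independent of $\theta_r$, and the returned arm is independent of $\theta_{M+1}$.

Say that a *hit* occurs if an arm in some batch $r$ has $r$-th letter $\theta_r$, or if the returned arm has last letter $\theta_{M+1}$. A hit has probability at most $(2n+1)q^{-j}$.

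Until a hit occurs, the auxiliary run uses the true levels. Each of its answers can then be coupled with a BT answer with error probability at most $e^{-q}\le q^{-j}$. Outside an event of probability $(3n+1)q^{-j}\le4nq^{-j}$, the two runs coincide and there is no hit. In that case, $\theta$ is neither played nor returned.

### C.3 A table with small eluder dimension

For a sequence $(x_i,x_i',\theta^i,\tilde\theta^i)_{i\le N}$, write $\phi_i=f_{\theta^i}-f_{\tilde\theta^i}$. Call the sequence a *pattern* if
$$\phi_i(x_i)\ne\phi_i(x_i')\quad\text{for all }i,\qquad\phi_l(x_i)=\phi_l(x_i')\quad\text{for all }i<l.$$
A pattern is *disjoint* if its $2N$ arms are distinct. Subsequences of patterns are patterns.

**Step 1: an eluder sequence of length $N$ gives a pattern of length at least $N/(16q^4)$.** Every quantity $(\Delta_f-\Delta_g)^2$ is an integer at most $16q^4$. The witnesses of each index therefore disagree on fewer than $16q^4$ earlier pairs. Greedy colouring splits the sequence into at most $16q^4$ patterns.

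**Step 2: a pattern of length $N$ gives a disjoint pattern of length at least $N/2$.** Add the edges $\{x_i,x_i'\}$ to a graph, in order. The function $\phi_i$ is constant on each component formed by the earlier edges, so edge $i$ joins two different components. Replacing $x_i,x_i'$ by any arms from these two components preserves both pattern conditions.

Process the merges in order, keeping one unused arm in each component of odd size and none in components of even size. Whenever two odd components merge, keep that index and assign it their two unused arms. A final component with $s$ vertices has $s-1$ edges and yields $\lfloor s/2\rfloor\ge(s-1)/2$ kept indices.

**Step 3: few indices involve few table entries.** In a disjoint pattern, for $x\in\{x_i,x_i'\}$, define
$$\mathcal K_i(x)=\{v(\theta,x):\ \theta\in\{\theta^l,\tilde\theta^l\}\text{ for some }l>i,\ \theta\ne x\}.$$
Put $t=33k$. Call $i$ *rich* if $|\mathcal K_i(x)|\ge t$ for one of its two arms, and *poor* otherwise. This property does not depend on the table. We claim that the number of poor indices is at most
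$$B=\Big[(q+1)\binom{t+H+2}H\Big]^4.$$

Insert the words $\theta^N,\tilde\theta^N,\dots,\theta^1,\tilde\theta^1$ into a prefix tree, in this order. The *rank* of a node is the number of its siblings inserted before it. Its *weight* is the sum of the ranks along its path from the root, including its own. A node is determined by its sequence of ranks. Hence the number of nodes of weight at most $t+1$ is at most
$$\sum_{h=0}^H\binom{t+1+h}h=\binom{t+H+2}H.$$

Let $i$ be poor, let $x\in\{x_i,x_i'\}$, and let $\theta\in\{\theta^i,\tilde\theta^i\}$. The weight of $v(\theta,x)$ counts the earlier siblings along its path. Each such sibling is a child of a prefix of $x$, and was inserted by a word preceding $\theta$. At most one is itself a prefix of $x$. At most one is a prefix of the other word of index $i$, because none of these siblings is a prefix of another. All the rest belong to $\mathcal K_i(x)$. So $v(\theta,x)$ has weight at most $t+1$.

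The *signature* of $i$ records, for each of its four word–arm combinations, the node $v(\theta,x)$ and the level of $x$ under $\theta$. Poor indices have at most $B$ possible signatures.

Suppose that $i<l$ have the same signature. None of the recorded levels is $q$, since that would force a common arm. The node $v=v(\theta^i,x_i)$ is also a prefix of $\theta^l$, so $v(\theta^l,x_i)=v$. Under $\theta^l$, the arms $x_i$ and $x_l$ therefore have the same level and the same utility. The same reasoning applies to the other three combinations. It follows that
$$\phi_l(x_l)=\phi_l(x_i)=\phi_l(x_i')=\phi_l(x_l'),$$
which contradicts the definition of a pattern. Signatures are thus distinct, and the claim follows.

**Step 4: a random table.** Draw the entries of $\pi$ independently and uniformly, and put $N=2B$. Fix a sequence with distinct arms, with $\theta^l\ne\tilde\theta^l$ for all $l$, and with at least $N/2$ rich indices. By Step 3, only such sequences can be disjoint patterns of length $N$.

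Let $i$ be rich through its arm $x$, and let $x'$ be its other arm. Condition on $\pi(\cdot,x')$. Go through the indices $l>i$, revealing the at most two entries of $\pi(\cdot,x)$ that determine $\phi_l(x)$. At least $t/2$ of these indices reveal a new entry. At each of them there are two cases.

- Both words use the same new entry $u$. Then $\phi_l(x)=P_{\theta^l}(u)-P_{\tilde\theta^l}(u)$. Modulo $q$, this is a nonconstant polynomial of degree at most $k$. It takes a prescribed value with probability at most $k/q$.
- Otherwise, reveal a new entry last. The value $\phi_l(x)$ is an injective function of that entry, so it takes a prescribed value with probability at most $1/q$.

Both probabilities are at most $q^{-1/2}$. Hence the event that $\phi_l(x)=\phi_l(x')$ for all $l>i$ has probability at most $q^{-t/4}$. These events are independent across rich indices, because the arms are distinct. The fixed sequence is therefore a pattern with probability at most $q^{-tN/8}$.

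There are at most $q^{4kN}$ sequences, and $t>32k$. So some table admits no disjoint pattern of length $2B$. For this table, Steps 1 and 2 give $\dim(w)\le64q^4B$ for every $w>0$. Finally, since $H\ge2$,
$$\binom{t+H+2}H\le(35ej)^H\le(96j)^H,$$
and hence $\dim(w)\le2^{10}q^8(96j)^{4H}$. ∎

## D Proof of Theorem 4

### D.1 Identification

For the upper bound, apply Theorem 1 with $\varepsilon=1$, $\delta=1/3$ and
$$j=\big\lceil(d+2)^{1/\lfloor M/2\rfloor}\big\rceil-1.$$
Condition (1) holds for $d\ge144^2$. We have $2R\le M$ and $1\le j\le(d+2)^{3/M}$, and the budget is at most $d^{Cj}$.

For the lower bound, let $M\ge1$. Choose a prime $q\in[d^{1/17},2d^{1/17}]$, and put
$$j=\big\lfloor d^{1/(40(M+1))}/96\big\rfloor.\tag{2}$$
If $j=0$, the claimed bound is trivial for small $c$. Otherwise $M+1\le\log d$, and for large $d$,
$$j^2(M+1)^2\le d^{1/40}\log^2d\le q,\qquad2^{10}q^8(96j)^{4(M+1)}\le2^{18}d^{8/17+1/10}\le d.$$
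Also $2q^2\le d$. The class of Theorem 2 thus belongs to $\mathfrak C(d,T)$ for every $T\ge d$. Success with probability $2/3$ requires $n\ge q^j/6\ge d^{j/17}/6$, which proves (i).

### D.2 Regret

Put $\lambda=\log_dT$, which is at least a large constant.

**Upper bound.** Apply Theorem 3 with $j=\lfloor c\lambda\rfloor$, where $c$ is small enough that its second term is at most $T^{1/4}\log^2T$. Its first term is $O(d\sqrt{T\log T}\log\log T)$. For large $d$, their sum is at most $d\sqrt T\log T$. The number of batches is $O(\log\log T+\log d/\log\lambda)$.

**First lower bound.** Let $M=M^\star(d,T)$, and choose $q$ and $j$ as in (2). If $j\ge17(\lambda+1)$, then $4Tq^{-j}\le1/2$. By Theorem 2, some instance then has expected regret at least $T/2>d\sqrt T\log T$, a contradiction. Hence $j<17(\lambda+1)$, and (2) gives
$$M\ge c\log d/\log\lambda.\tag{3}$$

**Second lower bound.** We adapt the argument of Gao et al. (2019) to two arms with utilities in $[0,1]$. This class belongs to $\mathfrak C(d,T)$. Let $t_1\le\dots\le t_M=T$ be the batch endpoints, and put
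$$T_r=T^{(1-2^{-r})/(1-2^{-M})}\qquad(0\le r\le M).$$

For $r\in[M]$ and an arm $b$, let $\mathcal A_{r,b}$ be the event that both of the following hold:

- $r$ is the first index with $t_r\ge T_r$;
- $b$ occupies at least half of the positions in the first $\lceil T_r\rceil$ duels.

This event is determined by the private randomness and the first $\lfloor T_{r-1}\rfloor$ outcomes. When the arms are tied, one of these $2M$ events has probability at least $1/(2M)$.

For that event, make $b$ worse by $g=1/(M\sqrt{T_{r-1}})$. Each duel contributes at most $g^2/8$ to the Kullback–Leibler divergence. By Pinsker's inequality, the event still has probability at least $1/(4M)$. The expected regret is then at least
$$\frac{gT_r}{8M}=\frac{T_r}{8M^2\sqrt{T_{r-1}}}\ge\frac{T^{1/2+2^{-M-1}}}{8M^2}.$$
Either $M>\log T$, or this implies $2^{M+1}\ge\log T/\log(8d\log^3T)\ge c\sqrt\lambda$. In both cases,
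$$M\ge c\log\lambda.\tag{4}$$

Multiplying (3) and (4) gives $M\ge c\sqrt{\log d}\ge c\log\log d$. Since $\log\log T=\log\lambda+\log\log d$, it follows that $M\ge c\log\log T$. Together with (3), this proves (ii). ∎
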